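# On the number of unlabelled examples that is as good as infinitely many in semi-supervised multi-class classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of semi-supervised learning recovers the $K$ components of a mixture from infinitely many unlabelled examples, and then spends $l$ labelled examples on naming them. Ortigosa-Hernández, Inza and Lozano [1] asked which finite number can play the role of infinity. We show that a polynomial number does, in the minimax sense, for all mixtures of unit-covariance Gaussians in $\mathbb R^d$. No separation, minimum prior or bound on the means is assumed.

First, we show that naming estimated components can require exponentially many unlabelled examples. Then, we prove that the *linear span* of the components is determined at a polynomial rate, and we learn it in polynomial time. Finally, we obtain a classifier which exceeds the Bayes error by at most $\sqrt{2K/l}$ using $(Kdl)^{O(1)}$ unlabelled examples. Infinitely many unlabelled examples would improve this worst-case guarantee by at most an absolute constant factor.

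**Keywords:** Semi-supervised learning, probability of error, Gaussian mixtures, identifiability, multi-class classification.

## 1 Introduction

The theory of semi-supervised learning (SSL) tries to say what unlabelled data are worth. Castelli and Cover [2] [3] gave the standard answer for two classes: unlabelled data reveal the components of a mixture, and labels decide which component is which. Ortigosa-Hernández, Inza and Lozano [1] carried this programme to $K$ classes and drew attention to problems with thousands of them. Their analysis takes the number $u$ of unlabelled examples to be infinite. They leave open which finite $u$ corresponds to this idealisation, and how the number of labels depends on the imbalance, overlap and dimension of the problem [1, Sections 9.1–9.2].

For large $K$ the idealisation hides a real obstacle. Mixtures with different components can be exponentially close in $K$ [7], so no sample of polynomial size identifies the components.

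We show that classification does not need them. It only needs the space of functions that they span, and this space is far more stable. For $K$ Gaussian classes with unit covariance, our contributions are the following:

- **Wrong components have the right span.** If two mixtures are at $L^1$ distance $\zeta$, the components of one lie on average within $30K^{3/2}\zeta^{\Omega(1)}$ of the span of the components of the other. The exponent is absolute, and the dimension does not appear (Theorem 2).

- **The span can be learned in polynomial time.** From unlabelled data alone we compute $K$ features of which the posterior probabilities are approximately linear functions (Theorem 3).

- **Polynomially many unlabelled examples are as good as infinitely many.** Least squares on these features gives
$$P_e(l,u)-e_B\le\sqrt{2K/l}\qquad\text{whenever }u\ge(Kdl)^C,$$
where $e_B$ is the Bayes error and $C$ is absolute (Theorem 4). For $l\ge K$, no procedure guarantees less than $\frac1{70}\sqrt{K/l}$, even with $u=\infty$ (Theorem 5).

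- **Two limits.** Exponentially many unlabelled examples are necessary if the labels are only used to name $K$ regions (Theorem 1), or if the common covariance is unknown (Theorem 6).

Section 2 fixes the framework and Section 3 reviews earlier work. Section 4 shows where the classical procedure fails, and Section 5 replaces it. Sections 6 and 7 deal with the stability and the computation of the span. Section 8 determines the probability of error. Section 9 discusses open challenges, and Section 10 summarises.

## 2 General notation and framework

### 2.1 Framework

There are $K\ge2$ classes with unknown priors $\eta_i>0$ and unknown means $\mu_i\in\mathbb R^d$. Class $i$ has the density $f_i$ of $N(\mu_i,I)$. Any known nonsingular common covariance reduces to this case. The mixture density and the vector of posterior probabilities are
$$f=\sum_i\eta_if_i,\qquad p(x)=\big(\eta_if_i(x)/f(x)\big)_{i=1}^K .$$

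The learner knows $K$. It receives $l\ge1$ labelled examples $(x^{(n)},c^{(n)})$ and $u$ unlabelled ones, and must classify a new instance $x^{(0)}$. All examples are independent. The probability of error of its prediction $\hat c$ satisfies
$$P_e(l,u)-e_B=\mathbb E\big[\max_ip_i(x^{(0)})-p_{\hat c}(x^{(0)})\big].$$
We call this the excess error. The case $u=\infty$ means that $f$ is given.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for $\ell^1$ and $L^1$ norms. Logarithms are natural. The letter $C$ denotes absolute constants which may change from line to line. Running times refer to real arithmetic, with Gaussian sampling, elementary functions and singular value decompositions available.

### 2.2 Splitting an observation

We often use the following standard device, known as data fission [16].

**Lemma 1. (Splitting)** *Suppose $\sum_j\sigma_j^{-2}\le\sigma^{-2}$. Without knowing $\mu$, one can turn $x\sim N(\mu,\sigma^2I)$ into independent views $y_j\sim N(\mu,\sigma_j^2I)$. If equality holds, $x$ is a weighted average of the views.*

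*Proof.* By adding a view, assume equality, and put $\lambda_j=\sigma^2/\sigma_j^2$. Draw independent $\varepsilon_j\sim N(0,\sigma_j^2I)$ and set $y_j=x+\varepsilon_j-\sum_i\lambda_i\varepsilon_i$. These vectors are jointly Gaussian, $\operatorname{Cov}(y_i,y_j)=\mathbb 1(i=j)\sigma_j^2I$, and $\sum_j\lambda_jy_j=x$. □

## 3 Literature review

We group earlier work by what it obtains from the unlabelled data.

| Ref. | Obtained from unlabelled data | Requirement |
|---|---|---|
| [1] [2] | Exact components | $u=\infty$ |
| [7] [8] | Estimated components | $u$ exponential in $K$ |
| [9] [10] | Estimated components | Separated means |
| [11] | A fine cover of the means | Quasi-polynomial time |
| [12] [13] | The density $f$ | Polynomial time |
| [14] [15] | Linear features | Two independent views and a rank condition |
| This paper | The span of the components | Polynomial time |

*Table 1: Uses of unlabelled data.*

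### 3.1 Known components

#### 3.1.1 Castelli and Cover [2] [3]; Ortigosa-Hernández et al. [1]

For a fixed mixture with known components, the excess error decays exponentially in $l$. With $K$ classes, the correspondence between components and labels is chosen by maximum likelihood (PC$_{\rm SSL}$ [1]) or by Voting [5]. The rate of decay depends on the mixture and can be arbitrarily slow.

### 3.2 Estimated components

#### 3.2.1 Ratsaby and Venkatesh [4]; Dan et al. [6]

The first work treats finite $u$ for two spherical Gaussians. The second recovers the correspondence for $K$ classes from order $K\log K$ labels under a gap condition. Its bound on the classification error contains the Wasserstein error of the estimated mixing measure.

#### 3.2.2 Moitra and Valiant [7]; Doss et al. [8]

In the worst case, that Wasserstein error decays no faster than $u^{-1/(4K-2)}$. Doss et al. also compare distances between mixtures with distances between moment tensors, for bounded means and with constants depending on $K$. Polynomial bounds for the components are available when the means are separated by about $\sqrt{\log K}$ [9] [10].

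### 3.3 Estimated densities and features

#### 3.3.1 Li and Liu [10]; Diakonikolas and Kane [11] [12]; Do and Dao [13]

These are the closest works in technique. Selecting from the cover of [11] with labelled data leads to a number of labels nearly linear in $K$, at quasi-polynomial cost. Density estimation in polynomial time is obtained in [12] for means in a ball of radius $O(\sqrt{\log K})$, and recently in [13] by way of a cover of the means.

The nested projections that we call sketches are due to Li and Liu, and were developed in [12]. We prove the versions that we need, but claim neither coarse covers nor density estimation as new. The new step is to represent all class densities with only $K$ functions, however high the accuracy. This is what makes the number of labels optimal.

#### 3.3.2 Ando and Zhang [14]; Lee et al. [15]

Two conditionally independent views yield low-dimensional features on which a linear predictor suffices. We borrow this principle. Lemma 1 does not make it directly applicable: each of two views has doubled variance, so the resulting features describe a noisier problem with a different Bayes error. Section 6 removes the extra noise at polynomial cost.

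## 4 Semi-supervised learning by naming components

With finite $u$, the procedure of [1] [2] has three stages. Stage 1 estimates $K$ decision regions from the unlabelled data. Stage 2 gives each region a label. Stage 3 classifies by region. No choice of Stage 2 makes this efficient.

**Theorem 1. (Failure of naming regions)** *Let $d=1$, $K\ge C$ and $u\le e^{K/10}$. Suppose a procedure forms $K$ regions from the unlabelled data and gives each one a label, possibly with full knowledge of the true model. Then its excess error is at least $1/(CK^5)$ for some mixture.*

*Proof.* Put $\Delta=K^{-1/2}$. For $\theta\in[0,1]$ and $1\le j\le K$, let
$$\mu_j=\Delta(j-K/2-\theta),\qquad \eta_j=\frac{\Delta e^{-\mu_j^2/2}}{\sqrt{2\pi}\,Z_\theta},$$
where $Z_\theta$ normalises the priors. If $q$ is the density of $N(0,2)$, then
$$\eta_jf_j(x)=\frac{\Delta}{\sqrt\pi\,Z_\theta}\,q(x)\,e^{-(\mu_j-x/2)^2}.\tag{1}$$
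By Poisson summation, $\frac\Delta{\sqrt\pi}\sum_{j\in\mathbb Z}e^{-(\mu_j-x/2)^2}=1+O(e^{-\pi^2K})$. The indices outside $\{1,\dots,K\}$ have $|\mu_j|\ge\sqrt K/2$ and carry mass $O(e^{-K/8})$. Hence $Z_\theta=1+O(e^{-K/8})$ and $\|f-q\|_1=O(e^{-K/8})$.

Replacing the unlabelled data by a sample from $q$ therefore changes the excess error by $O(e^{-K/40})$. It suffices to treat a fixed partition and a uniformly random $\theta$.

By (1), the Bayes boundaries near the origin form a lattice of spacing $2\Delta$ with a uniform offset. Suppose $|x|\le1$ and $x$ is at distance at least $s$ from every boundary. Then every class $j$ other than the Bayes class has loss
$$\max_i\eta_if_i(x)-\eta_jf_j(x)\ge\Delta(1-e^{-\Delta s})/C\ge\Delta^2s/C.$$

Draw $x,x'$ independently and uniformly from $[0,\Delta]$. With probability at least $1/K-1/(2K)$, they lie in the same region and are at least $\Delta/(4K)$ apart. Given such a pair, a boundary falls in the middle third between them with probability at least $1/(24K)$. The two points then have the same label but different Bayes classes, so one of them has loss at least $\Delta^3/(CK)$. The expected integral of the loss over $[0,\Delta]$ is thus at least $\Delta^4/(CK^3)=1/(CK^5)$. □

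## 5 A linear learning strategy

We replace the permutation in Stage 2 by an arbitrary linear map. Let $e_c$ denote the $c$-th coordinate vector.

**Algorithm 1** Least squares on the span

> LEARNING TASK
>
> - **Stage 1.** From the unlabelled data, build a possibly randomised map $\varphi:\mathbb R^d\to\mathbb R^K$. Use either (i) the posterior probabilities of a fitted mixture, or (ii) the map of Theorem 3.
> - **Stage 2.** Form the matrix with rows $\varphi(x^{(0)}),\dots,\varphi(x^{(l)})$, evaluated with independent randomness. Let $H$ be the orthogonal projection onto its column space, and put $\hat p=\sum_{n=1}^lH_{0n}e_{c^{(n)}}$.
>
> CLASSIFICATION TASK
>
> - **Stage 3.** Return $\arg\max_i\hat p_i$.

When the labelled rows have rank $K$, $\hat p$ is a positive multiple of the ordinary least-squares prediction. Including the test point in the design, and analysing the result by exchangeability, follows [17] [18]. We measure the quality of Stage 1 by
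$$\operatorname{err}(\varphi)=\inf_{A\in\mathbb R^{K\times K}}\mathbb E_{x\sim f}\min\{1,\|p(x)-A\varphi(x)\|_1\}.$$

**Lemma 2. (From the span to the classifier)**

*(a) For a fixed map $\varphi$, the excess error is at most $\sqrt2$ times*
$$\big(\mathbb E\|\hat p-p(x^{(0)})\|^2\big)^{1/2}\le\sqrt{K/(l+1)}+\sqrt{(l+1)\operatorname{err}(\varphi)}.$$

*(b) Let $\tilde x$ be $x$ itself, or a splitting of $x$ from which $x$ can be recovered. Let $F_i$ be its class densities and $F=\sum_i\eta_iF_i$. Suppose $\varphi=h(\tilde x)/\hat F(\tilde x)$ with $\hat F\ge0$, and $\varphi=0$ where $\hat F=0$. Then, for every $A$,*
$$\operatorname{err}(\varphi)\le2\|\hat F-F\|_1+2\sum_i\|\eta_iF_i-(Ah)_i\|_1 .$$

*Proof.* (a) Let $P$ have rows $P_n=p(x^{(n)})$ for $0\le n\le l$. Then
$$\hat p-P_0=\Big[\sum_{n\ge1}H_{0n}(e_{c^{(n)}}-P_n)-H_{00}P_0\Big]-\big((I-H)P\big)_0.$$
Given the instances and their features, the vectors $e_{c^{(n)}}-P_n$ are independent and centred, with second moments at most 1. So the bracket has conditional second moment at most $\sum_{n\ge0}H_{0n}^2=H_{00}$. By exchangeability, $\mathbb EH_{00}\le K/(l+1)$.

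Also by exchangeability, the last term has second moment $\mathbb E\|(I-H)P\|_F^2/(l+1)$. For every $A$,
$$\frac{\|(I-H)P\|_F^2}{l+1}\le\min\Big\{1,\max_n\|P_n-A\varphi(x^{(n)})\|^2\Big\}\le\sum_n\min\{1,\|P_n-A\varphi(x^{(n)})\|_1\}.$$
Minkowski's inequality gives the stated bound. Finally, if $j$ maximises $\hat p$ and $i\ne j$, then $p_i-p_j\le(p_i-\hat p_i)+(\hat p_j-p_j)\le\sqrt2\|\hat p-p\|$.

(b) We have $p_i=\eta_iF_i/F$. Put $R=|\hat F-F|+\sum_i|\eta_iF_i-(Ah)_i|$. Where $\hat F\ge F/2$, we have $\|p-A\varphi\|_1\le R/\hat F\le2R/F$. Elsewhere $1\le2R/F$. Integrate against $F$. □

The variance is $K/l$, although $K^2$ coefficients are fitted, because a label vector has norm one. It remains to find $K$ functions whose span nearly contains the class densities.

## 6 Stability of the span

We construct a bounded, almost unbiased estimator of the density of $N(\mu,I)$ from one observation of $N(\mu,2I)$. It only has to work for a short list of means, which allows a bound independent of the dimension.

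### 6.1 Sketches

A *sketch* of depth $D$ and width $W$ is a sequence of matrices $U_1,\dots,U_D$, each with at most $W$ rows, and these rows orthonormal. It defines maps on $(\mathbb R^d)^{\otimes s}$ by
$$\Phi_0=1,\qquad\Phi_s=U_s(\Phi_{s-1}\otimes I_d),\qquad\Pi_s=\Phi_s^\top\Phi_s.$$
Each $\Pi_s$ is an orthogonal projection of rank at most $W$.

The vectors $w_s=\Phi_s(z_1\otimes\dots\otimes z_s)$ are computed by $w_s=U_s(w_{s-1}\otimes z_s)$. If the $z_j$ are independent with mean $\nu$ and $\mathbb Ez_jz_j^\top\preceq\Lambda I$, then
$$\mathbb Ew_s=\Phi_s\nu^{\otimes s},\qquad\mathbb E\|w_s\|^2\le W\Lambda^s.\tag{2}$$

To *clip* a random vector $v$ at $\tau$ means to replace it by zero when $\|v\|>\tau$. This moves its mean by at most $\mathbb E\|v\|^2/\tau$.

### 6.2 Estimating a density near a centre

For an integer $L\ge1$, put
$$r^2=400k^2L,\quad t=5000L,\quad m=t\lceil\log(400k^2)\rceil,\quad D=8km,\quad T=\lceil t^2e^{1603L}\rceil.\tag{3}$$
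Here $k$ is an absolute integer, fixed so large that
$$9D\le k^2L.\tag{4}$$
This is possible because $D/L=O(k\log k)$.

Let $F_\mu$ be the joint density of $T$ independent $N(\mu,TI)$ vectors. By Lemma 1, such a sample is equivalent to one observation of $N(\mu,I)$.

Consider a sketch of depth $D$ and width at most $e^L$, attached to a centre $a\in\mathbb R^d$. We say that it *serves* $\mu$ if either $\|\mu-a\|>r$ or
$$\max_{s\le D}\|(I-\Pi_s)\nu^{\otimes s}\|\le e^{-2D},\qquad\text{where }\nu=(\mu-a)/r.$$

**Lemma 3. (Local estimator)** *From $a$ and its sketch one obtains a vector-valued function $h_a$ on $(\mathbb R^d)^T$ and a randomised vector-valued map $\psi_a$ on $\mathbb R^d$. Both are computable in time $\operatorname{poly}(d)e^{O(L)}$, and*
$$\|\psi_a\|\le e^{8D},\qquad\int\|h_a\|\le e^m.$$
*If the sketch serves $\mu$, $\rho=\|\mu-a\|$ and $y\sim N(\mu,4I)$, then*
$$\big\|\langle\mathbb E\psi_a(y),h_a\rangle-F_\mu\big\|_1\le\begin{cases}4e^{-L}&\text{if }\rho^2\le300L,\\6&\text{if }\rho\le r.\end{cases}$$

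The second case is the crucial one. A truncated expansion about $a$ blows up away from $a$. We suppress it out to squared distance of order $k^2L$, while the logarithm of the size of $\psi_a$ is only of order $Lk\log k$. Gaussian tails will then outweigh that size.

*Proof.* **Step 1: the expansion.** For $(x_1,\dots,x_T)$ put $g_j=(x_j-a)/\sqrt T$. For tensors $B=(B_0,\dots,B_t)$ of orders $0,\dots,t$, define
$$\mathcal H(B)=\sum_{s\le t}\Big(\frac{r^2}T\Big)^{s/2}\sum_{j_1<\dots<j_s}\langle B_s,g_{j_1}\otimes\dots\otimes g_{j_s}\rangle.$$
Under $F_a$ the $g_j$ are independent standard Gaussians, so the terms are orthogonal. Since $\sum_{s\le t}r^{2s}/s!\le(400k^2)^te^L\le e^{m+L}$,
$$\int F_a\,\mathcal H(B)^2=\sum_{s\le t}\binom Ts\Big(\frac{r^2}T\Big)^s\|B_s\|^2\le e^{m+L}\max_s\|B_s\|^2.\tag{5}$$

Let $h_a$ consist of the blocks
$$F_a\cdot\Big(\frac{r^2}T\Big)^{s/2}\sum_{j_1<\dots<j_s}\Phi_s(g_{j_1}\otimes\dots\otimes g_{j_s}),\qquad0\le s\le t.$$
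The same orthogonality gives $\int\|h_a\|\le(e^Le^{m+L})^{1/2}\le e^m$. To compute the blocks, let $S_{s,j}$ be the inner sum restricted to $j_s\le j$, and use
$$S_{s,j}=S_{s,j-1}+U_s(S_{s-1,j-1}\otimes g_j).$$

Under $F_\mu$, each $g_j$ has mean $r\nu/\sqrt T$. Moreover $\int F_\mu^2/F_a=e^{\rho^2}$. Expanding the square with $B_s=\nu^{\otimes s}$ gives
$$\int F_a\Big(\frac{F_\mu}{F_a}-\mathcal H(B)\Big)^2=e^{\rho^2}-\sum_{s\le t}\binom Ts\Big(\frac{\rho^2}T\Big)^s\le\frac{t^2}Te^{\rho^2}+e^{e\rho^2-t}.$$
Here we used $\binom TsT^{-s}\ge(1-t^2/T)/s!$. For $\rho^2\le1600L$, the right side is at most $e^{-2L}$.

Assume from now on that $\rho\le r$, and put $R=F_a\,\mathcal H\big((\Pi_s\nu^{\otimes s})_{s\le t}\big)$. By (5) and Cauchy–Schwarz,
$$\|R\|_1\le e^m,\qquad\text{and}\qquad\|R-F_\mu\|_1\le2e^{-L}\ \text{ if }\rho^2\le1600L.\tag{6}$$

**Step 2: the cut-off.** For $x=\sin^2\vartheta\in[0,1]$, consider the Fejér kernel
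$$\omega(x)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2=1-\frac2{k^2}\sum_{i,j=1}^k\sin^2\big((i-j)\vartheta\big).$$
It is a polynomial in $x$ of degree less than $k$, with values in $[0,1]$. The two expressions show that $1-k^2x/3\le\omega(x)\le1/(k^2x)$. Thus $\omega(\|\nu\|^2)\ge3/4$ when $\rho^2\le300L$, and $\omega(\|\nu\|^2)\le1/4$ when $\rho^2\ge1600L$.

We amplify this gap in the usual way, by putting
$$\chi(x)=\Pr\{\operatorname{Bin}(8m,\omega(x))\ge4m\}=\sum_{s\le D}\chi_sx^s.$$
By Hoeffding's inequality, $\chi(\|\nu\|^2)\ge1-e^{-m}$ in the first case and $\chi(\|\nu\|^2)\le e^{-m}$ in the second.

We also have $\sum_s|\chi_s|\le3\cdot7^D$. Indeed, $|\chi|\le1$ on $[0,1]$, so its coefficients in the Chebyshev polynomials of $2x-1$ are at most 2 in modulus. By the three-term recurrence, the absolute coefficients of the $j$-th such polynomial sum to at most $7^j$.

**Step 3: the estimator.** Split $y$ into $3D$ views of variance $r^2$, as (4) permits. After subtracting $a$ and dividing by $r$, they are independent $N(\nu,I)$ vectors. Feed three batches of $D$ of them to the sketch, obtaining $(w_s)$, $(w_s')$ and $(w_s'')$. Put
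$$\xi=\sum_{s\le D}\chi_s\langle w_s',w_s''\rangle,\qquad\psi^0=\xi\cdot(w_0,\dots,w_t).$$
By independence, $\langle\mathbb E\psi^0,h_a\rangle=(\mathbb E\xi)R$. Since $\|\Phi_s\nu^{\otimes s}\|^2=\|\nu\|^{2s}-\|(I-\Pi_s)\nu^{\otimes s}\|^2$,
$$|\mathbb E\xi-\chi(\|\nu\|^2)|\le3\cdot7^De^{-4D}\le e^{-m}.$$
Together with (6), this gives three bounds:

- If $\rho^2\le300L$, then $\|(\mathbb E\xi)R-F_\mu\|_1\le4e^{-m}+2e^{-L}\le3e^{-L}$.
- If $\rho^2\le1600L$, then $\|(\mathbb E\xi)R\|_1\le4$.
- If $1600L\le\rho^2\le r^2$, then $\|(\mathbb E\xi)R\|_1\le2e^{-m}e^m=2$.

Finally, (2) with $\Lambda=2$ gives
$$\mathbb E\|\psi^0\|^2\le9\cdot49^D(t+1)(e^L2^D)^3\le e^{7D}.$$
Let $\psi_a$ be $\psi^0$ clipped at $e^{8D}$. Clipping changes $\langle\mathbb E\psi^0,h_a\rangle$ by at most $e^{m-D}\le e^{-L}$ in $L^1$, and the lemma follows. □

### 6.3 Choosing the centre

Take centres $a_1,\dots,a_n$, each with a sketch, and put $h=(h_{a_1},\dots,h_{a_n})$. Given $y\sim N(\mu,2I)$, split it into views $y',y''$ of variance 4. Let $J$ minimise
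$$\|y'-a_j\|^2+32\log j.$$
Let $\psi(y)$ equal $\psi_{a_J}(y'')$ in block $J$ and zero elsewhere, and write $b(\mu)=\mathbb E\psi(y)$. By Lemma 3 and (4), we always have
$$\|\psi(y)\|\le e^{8D},\qquad\|\langle\psi(y),h\rangle\|_1+1\le e^{k^2L}.\tag{7}$$

**Lemma 4. (Global estimator)** *If all the sketches serve $\mu$ and $\|\mu-a_{j^*}\|^2\le L$, then*
$$\|\langle b(\mu),h\rangle-F_\mu\|_1\le11\,j^*(1+\log n)\,e^{-L}.$$

*Proof.* Put $\rho_j=\|\mu-a_j\|$ and $\Theta=j^*(1+\log n)$. The variable $X=\|y'-a_{j^*}\|^2-\|y'-a_j\|^2$ is Gaussian. Its mean is $\rho_{j^*}^2-\rho_j^2$ and its variance is $16\|a_j-a_{j^*}\|^2\le32(\rho_{j^*}^2+\rho_j^2)$. The event $J=j$ implies $X\ge32\log(j/j^*)$, so
$$\Pr\{J=j\}\le\frac{j^*}j\,\mathbb Ee^{X/32}\le\frac{j^*}j\,e^{(3L-\rho_j^2)/64}.$$
Summing over $j$ gives
$$\Pr\{\rho_J^2>300L\}\le\Theta e^{-L},\qquad\Pr\{\rho_J>r\}\le\Theta e^{-(k^2+1)L}.$$
Condition on $J$, which is independent of $y''$. Apply Lemma 3 when $\rho_J\le r$, and (7) otherwise. The total error is at most $(4+6\Theta+\Theta)e^{-L}$. □

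### 6.4 The stability theorem

**Theorem 2. (Stability of the span)** *There is an absolute $\gamma>0$ with the following property. Let $f=\sum_i\eta_if_i$ and $f'=\sum_j\eta_j'f_j'$ be mixtures of at most $K$ unit-covariance Gaussians in any dimension, and let $\zeta=\|f-f'\|_1$. Then*
$$\Big\|\sum_i\eta_i\,f_i\otimes f_i-\sum_j\eta_j'\,f_j'\otimes f_j'\Big\|_1\le900K^2\zeta^\gamma,\tag{8}$$
$$\sum_i\eta_i\operatorname{dist}_{L^1}\big(f_i,\operatorname{span}\{f_j'\}\big)\le30K^{3/2}\zeta^{\gamma/2}.\tag{9}$$

*Proof.* Put $\gamma=1/(2k^2+1)$, $L=\lfloor\gamma\log(1/\zeta)\rfloor$ and $\epsilon=44K^2e^{-L}$. (If $\zeta=0$, let $L\to\infty$ below.) If $\epsilon>1$, the right side of (8) exceeds 2 and (8) is trivial. So assume $\epsilon\le1$, which implies $2K\le e^L$.

Use the at most $2K$ means of the two mixtures as centres. At a centre $a$, choose the rows of $U_s$ so that their span contains $(\Phi_{s-1}\otimes I)(\mu-a)^{\otimes s}$ for all these means $\mu$. By induction, $\Pi_s$ fixes each $(\mu-a)^{\otimes s}$. Hence every sketch serves every mean.

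Write $G_\mu=\langle b(\mu),h\rangle$. Lemma 4 gives $\|G_\mu-F_\mu\|_1\le\epsilon$, and so $\|G_\mu\otimes G_\mu-F_\mu\otimes F_\mu\|_1\le3\epsilon$.

Split $x$ into views $y,\bar y$ of variance 2 and put
$$\Psi(x)=\mathbb E\big[\langle\psi(y),h\rangle\otimes\langle\psi(\bar y),h\rangle\,\big|\,x\big].$$
The views are independent given the component. Therefore $\int\Psi f=\sum_i\eta_iG_{\mu_i}\otimes G_{\mu_i}$, and likewise for $f'$. By (7), $\|\Psi(x)\|_1\le e^{2k^2L}$. Consequently
$$\Big\|\sum_i\eta_iF_{\mu_i}\otimes F_{\mu_i}-\sum_j\eta_j'F_{\mu_j'}\otimes F_{\mu_j'}\Big\|_1\le6\epsilon+e^{2k^2L}\zeta\le900K^2\zeta^\gamma.$$
Averaging the $T$ coordinates turns $F_\mu$ into $N(\mu,I)$ and cannot increase $L^1$ distances. This proves (8).

Let $\delta_i$ be the $i$-th distance in (9). By duality, there is a function $v$ with $|v|\le1$, $\int vf_i=\delta_i$ and $\int vf_j'=0$ for all $j$. Testing (8) against $v\otimes v$ gives $\eta_i\delta_i^2\le900K^2\zeta^\gamma$. Now use $\sum_i\sqrt{\eta_i}\le\sqrt K$. □

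## 7 Learning the span in polynomial time

The last proof built its centres and sketches from the true means. We now obtain them from unlabelled data.

### 7.1 Learning a sketch

**Lemma 5. (Rank $K$)** *Suppose each unlabelled example yields vectors $\psi,\psi'$ of norm at most $\tau$. Suppose that, given class $i$, they are independent with common mean $b_i$. Let $\hat M$ be the average of $\psi\psi'^\top$ over $n$ examples. Let the rows of $U$ be its $K$ leading left singular vectors, or all of them if there are fewer. Then*
$$\eta_i\,\mathbb E\|(I-U^\top U)b_i\|^2\le2\tau^2/\sqrt n\qquad\text{for every }i.$$

*Proof.* The matrix $M=\mathbb E\hat M=\sum_i\eta_ib_ib_i^\top$ has rank at most $K$, and $\mathbb E\|\hat M-M\|_F\le\tau^2/\sqrt n$. Put $Q=I-U^\top U$. The norm $\|Q\hat M\|$ is the $(K+1)$-th singular value of $\hat M$, so it is at most $\|\hat M-M\|$. Hence $\eta_i\|Qb_i\|^2\le\|QMQ\|\le2\|\hat M-M\|$. □

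Clipping $\psi$ and $\psi'$ separately preserves their conditional independence. This is why distant classes do no harm in the next lemma, where $r$ and $D$ are arbitrary.

**Lemma 6. (Learning a sketch)** *Let $a\in\mathbb R^d$, $r^2\ge2D$ and $V=Kd\,2^D$. From $Dn$ unlabelled examples, in time $\operatorname{poly}(K,d,D,n)$, one can compute a sketch of depth $D$ and width $K$ with the following property. For every class $i$ such that $\nu=(\mu_i-a)/r$ has norm at most 1,*
$$\mathbb E\max_{s\le D}\|(I-\Pi_s)\nu^{\otimes s}\|^2\le\frac{6DV}{\eta_i\,n^{1/4}}.$$

*Proof.* Suppose $\Phi_{s-1}$ has been built. Split each of $n$ fresh examples into $2D$ views of variance $r^2$, subtract $a$ and divide by $r$. From each of two disjoint groups of $s$ views, form
$$\Phi_{s-1}(z_1\otimes\dots\otimes z_{s-1})\otimes z_s$$
and clip it at $\tau$, where $\tau^2=Vn^{1/4}$. Let $U_s$ be given by Lemma 5.

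In class $i$, the unclipped vector has mean $v_s=(\Phi_{s-1}\otimes I)\nu^{\otimes s}$. By (2), its second moment is at most $V$. Therefore
$$\mathbb E\|(I-U_s^\top U_s)v_s\|^2\le\frac{2V^2}{\tau^2}+\frac{4\tau^2}{\eta_i\sqrt n}\le\frac{6V}{\eta_in^{1/4}}.$$
By Pythagoras,
$$\|(I-\Pi_s)\nu^{\otimes s}\|^2=\|\nu\|^2\,\|(I-\Pi_{s-1})\nu^{\otimes(s-1)}\|^2+\|(I-U_s^\top U_s)v_s\|^2.$$
Summing over $s$ finishes the proof. □

### 7.2 Finding centres

The next lemma uses a principle of [11]: points whose tensor powers lie in a small subspace are confined to a small set. We search that set using the views of a single example.

**Lemma 7. (Centres)** *Let $0<\alpha<1$. With $(Kd/\alpha)^C$ unlabelled examples and time, one can produce a point $a$ such that, for every class with $\eta_i\ge\alpha$,*
$$\Pr\{\|a-\mu_i\|^2\le C\log K\}\ge\frac{\eta_i}{4\sqrt d}.$$

*Proof.* Put $D_0=\lceil\log K\rceil$ and $\kappa=24\cdot12^4\cdot8^5$.

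**Step 1: a small subspace near $\nu$.** Suppose $\|\nu\|\le1$, and that a sketch of width $K$ has residual $B=(I-\Pi_{D_0})\nu^{\otimes D_0}$ with $\|B\|^2\le\kappa^{-D_0}$. Let $z_1,\dots,z_{D_0}$ be independent $N(\nu,I/\kappa)$ vectors. We find a subspace $\mathcal W$ of dimension at most $\kappa D_0$ which, with probability at least $7/8$, is within $1/4$ of $\nu$.

We choose vectors $v_1,\dots,v_{D_0}$ in turn. Write
$$\Xi_s=\|\Phi_{D_0}(v_1\otimes\dots\otimes v_s\otimes\,\cdot\,)\|_F^2.$$
Given the earlier vectors, $\Xi_s=v_s^\top G_sv_s$ for a positive semidefinite matrix $G_s$ of trace $\Xi_{s-1}$. Let $\mathcal W_s$ be spanned by the $\min(\kappa,d)$ leading eigenvectors of $G_s$, and let $Q_s$ project onto $\mathcal W_s^\perp$. Set $v_s=Q_sz_s$ and $\mathcal W=\sum_s\mathcal W_s$.

These matrices are computable in polynomial time. Put $U_{s,j}w=U_s(w\otimes e_j)$, $\Omega_{D_0}=I$ and $\Omega_{s-1}=\sum_jU_{s,j}^\top\Omega_sU_{s,j}$. Then $\Xi_s=w^\top\Omega_sw$ for $w=\Phi_s(v_1\otimes\dots\otimes v_s)$.

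Since $\|Q_sG_sQ_s\|\le\Xi_{s-1}/\kappa$, the conditional mean of $\Xi_s$ is
$$\nu^\top Q_sG_sQ_s\nu+\operatorname{tr}(Q_sG_sQ_s)/\kappa\le2\Xi_{s-1}/\kappa.$$
As $\Xi_0\le K$, we get $\mathbb E\,\Xi_{D_0}\le K(2/\kappa)^{D_0}$. The conditional second-moment matrix of each $v_s$ is at most $2I$. Contracting one factor at a time therefore gives $\mathbb E\langle B,v_1\otimes\dots\otimes v_{D_0}\rangle^2\le(2/\kappa)^{D_0}$.

Let $Z=\prod_s|\langle v_s,\nu\rangle|$. Writing $\nu^{\otimes D_0}=\Pi_{D_0}\nu^{\otimes D_0}+B$, we obtain
$$\mathbb EZ^2\le2(K+1)(2/\kappa)^{D_0}\le(24/\kappa)^{D_0}.\tag{10}$$

Let $\mathcal B$ be the event that $\operatorname{dist}(\nu,\mathcal W)>1/4$. It implies $\|Q_s\nu\|>1/4$ for all $s$. Given the past, $\langle v_s,\nu\rangle$ is Gaussian with mean $\|Q_s\nu\|^2$. A Gaussian variable $X$ with mean $b>0$ has density at most $1/(2b)$ on $[-b/2,b/2]$, whatever its variance. Hence $\mathbb E|X|^{-1/2}\le3/\sqrt b$, and successive conditioning gives $\mathbb E[\mathbb 1_{\mathcal B}Z^{-1/2}]\le12^{D_0}$. By Hölder's inequality and (10),
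$$\Pr(\mathcal B)^5\le\big(\mathbb E[\mathbb 1_{\mathcal B}Z^{-1/2}]\big)^4\,\mathbb EZ^2\le8^{-5}.$$

**Step 2: halving the radius.** Draw one unlabelled example, the seed, and condition on its class being $i$. Suppose we hold a point $a$ with $\|\mu_i-a\|\le r$, where $r^2\ge2D_0$. Put $\nu=(\mu_i-a)/r$.

By Lemma 6 and Markov's inequality, $(Kd/\alpha)^C$ fresh examples give a sketch fit for Step 1 with probability at least $7/8$. Obtain $z_1,\dots,z_{D_0}$ from fresh views of the seed. From one more view obtain $z\sim N(\nu,I/(32\kappa D_0))$.

Replace $a$ by $a+rP_{\mathcal W}z$, where $P_{\mathcal W}$ is the orthogonal projection onto $\mathcal W$. The new squared distance to $\mu_i$ is
$$r^2\big(\operatorname{dist}(\nu,\mathcal W)^2+\|P_{\mathcal W}(z-\nu)\|^2\big).$$
The second term in brackets exceeds $3/16$ with probability at most $1/6$. So the new distance is at most $r/2$ with probability at least $1-\frac18-\frac18-\frac16>\frac12$. The inverse variances of the views used sum to $33\kappa D_0/r^2$.

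**Step 3: iteration.** Put $r_0^2=22\kappa D_0$ and $J_0=\lceil\log_4d\rceil$. Start from a view of the seed of variance 2. It lies within $2^{J_0}r_0$ of $\mu_i$ with probability at least $1/2$. Apply Step 2 with $r=2^jr_0$ for $j=J_0,\dots,1$.

All inverse variances sum to at most $\frac12+\frac32\sum_{j\ge1}4^{-j}=1$, so Lemma 1 supplies the views. The final point is within $r_0$ of $\mu_i$ with conditional probability at least $2^{-J_0-1}\ge1/(4\sqrt d)$. □

### 7.3 The features

**Theorem 3. (Learning the span)** *Let $0<\beta<1$. With $(Kd/\beta)^C$ unlabelled examples and time, one can construct a randomised map $\varphi:\mathbb R^d\to\mathbb R^K$ such that $\mathbb E\operatorname{err}(\varphi)\le\beta$. The map can be evaluated in time $(Kd/\beta)^C$.*

*Proof.* Take $L=\lceil C_0\log(Kd/\beta)\rceil$ for a large absolute $C_0$, with the parameters (3). Put
$$\alpha=e^{-(k^2+1)L},\qquad n=\lceil4\sqrt d/\alpha^2\rceil.$$
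Call a class heavy if $\eta_i\ge\alpha$.

Run Lemma 7 independently to obtain $a_1,\dots,a_n$. Its squared radius $C\log K$ does not depend on $\alpha$, and is at most $L$. For a heavy class, let $j_i$ be the first index with $\|a_{j_i}-\mu_i\|^2\le L$, imagining that the runs continue indefinitely. Then
$$\eta_i\,\mathbb Ej_i\le4\sqrt d,\qquad\Pr\{j_i>n\}\le\alpha.$$

Learn a sketch at each centre by Lemma 6. By Markov's inequality and a union bound, $e^{O(L)}$ examples ensure that all sketches serve all heavy means with probability at least $1-\alpha$.

Form $h$ and $\psi$ as in Section 6.3, and put $b_i=b(\mu_i)$. We apply Lemma 4 to the heavy classes, and use (7) for the light classes and the two failure events. This gives
$$\epsilon:=\mathbb E\sum_i\eta_i\|\langle b_i,h\rangle-F_{\mu_i}\|_1\le44K\sqrt d\,(1+\log n)e^{-L}+(K+2)\alpha e^{k^2L}.$$
The right side is $O(K\sqrt d\,Le^{-L})$, which is at most $\beta/8$ for large $C_0$.

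Now take $n'$ fresh examples. Split each into two views of variance 2 and apply $\psi$ to both. Let $U$ be given by Lemma 5, and let $\bar b$ be the average of the first vectors. Put $\hat F=|\langle\bar b,h\rangle|$ and
$$\varphi(x)=Uh(\tilde x)/\hat F(\tilde x),$$
where $\tilde x$ is a splitting of $x$ into $T$ views of variance $T$. Pad $U$ with zero rows if it has fewer than $K$.

Let $A$ have rows $\eta_i(Ub_i)^\top$, and write $\tau=e^{8D}$ and $\Gamma=ne^m\ge\int\|h\|$. Lemma 5 and the variance of $\bar b$ give
$$\mathbb E\sum_i\|\eta_iF_{\mu_i}-(AUh)_i\|_1\le\epsilon+\frac{\Gamma\tau\sqrt{2K}}{n'^{1/4}},\qquad\mathbb E\Big\|\hat F-\sum_i\eta_iF_{\mu_i}\Big\|_1\le\epsilon+\frac{\Gamma\tau}{\sqrt{n'}}.$$
For a suitable $n'=e^{O(L)}$, both are at most $\beta/4$. Lemma 2(b) gives the claim. Every step costs $e^{O(L)}=(Kd/\beta)^{O(1)}$. □

## 8 Probability of error

### 8.1 Known covariance

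**Theorem 4. (Upper bound of the error)** *There is an absolute constant $C$ such that, for all $K,d,l$, all priors and all means, Algorithm 1 satisfies*
$$P_e(l,u)-e_B\le\sqrt{2K/l}\qquad\text{and}\qquad\mathbb E\|\hat p-p(x^{(0)})\|^2\le K/l$$
*in each of the following cases:*

*(i) Stage 1 uses the posterior probabilities of any fitted mixture $\hat f$ of $K$ unit-covariance Gaussians with $\mathbb E\|\hat f-f\|_1\le(Kl)^{-C}$.*

*(ii) Stage 1 uses Theorem 3 and $u\ge(Kdl)^C$. In this case the running time is $(Kdl)^{O(1)}$.*

*Proof.* Put $\beta=1/(4(l+1)^4)$. In case (ii), Theorem 3 gives $\mathbb E\operatorname{err}(\varphi)\le\beta$.

In case (i), apply Lemma 2(b) with $\hat F=\hat f$ and with $h$ the vector of weighted fitted components. By Theorem 2,
$$\operatorname{err}(\varphi)\le2\zeta+60K^{3/2}\zeta^{\gamma/2},\qquad\zeta=\|\hat f-f\|_1.$$
Jensen's inequality again gives $\mathbb E\operatorname{err}(\varphi)\le\beta$ for large $C$.

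In both cases, Lemma 2(a) and Minkowski's inequality yield
$$\big(\mathbb E\|\hat p-p(x^{(0)})\|^2\big)^{1/2}\le\sqrt{\frac K{l+1}}+\frac1{2(l+1)^{3/2}}\le\sqrt{\frac Kl}.$$
The bound on the excess error follows from Lemma 2(a). □

Case (i) also needs only polynomially many unlabelled examples. Mixtures of $K$ axis-aligned Gaussians can be learned to $L^1$ error $\zeta$ from $\tilde O(Kd/\zeta^2)$ examples [19], and the estimate can be replaced by a nearly closest unit-covariance mixture.

The matching lower bound is a standard application of Assouad's method.

**Theorem 5. (Lower bound of the error)** *Let $l\ge K$ and $d\ge1$. For every procedure there is a mixture with $P_e(l,\infty)-e_B\ge\frac1{70}\sqrt{K/l}$.*

*Proof.* We may take $d=1$, since further coordinates can be pure noise. Use equal priors and put $\delta=\sqrt{K/(8l)}$. For $1\le j\le\lfloor K/2\rfloor$, give classes $2j-1$ and $2j$ the means $10j\pm\delta$, in independent uniformly random orders. Put any remaining class at 0. The density $f$ does not depend on the orders.

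Reversing one pair changes the law of the labelled sample by Kullback–Leibler divergence $4l\delta^2/K=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

On $[10j-1,10j+1]$, the classes of pair $j$ have the two largest densities. At the point $10j+x$, the losses of any prediction under the two orders therefore sum to at least
$$\frac1{K\sqrt{2\pi}}\big|e^{-(x-\delta)^2/2}-e^{-(x+\delta)^2/2}\big|\ge\frac{2\delta|x|}{K\sqrt{2\pi}}\,e^{-(x^2+\delta^2)/2}.$$
Its integral over $[-1,1]$ is at least $\delta/(2K)$. So each pair contributes at least $\delta/(8K)$ to the average excess error. There are at least $K/3$ pairs, and $\delta/24\ge\frac1{70}\sqrt{K/l}$. □

### 8.2 Unknown covariance

Theorem 4 cannot be extended to an unknown common covariance. The proof hides a direction, as in [20].

**Theorem 6. (Unknown covariance)** *Let $K,d\ge C$, $u\le e^{K/10}$ and $l\le d/C$. Suppose the classes share an unknown covariance with eigenvalues in $[1/2,1]$. Then every procedure has excess error at least $1/(C\sqrt K)$ for some mixture.*

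*Proof.* Take $\Delta,\mu_j,\eta_j$ from the proof of Theorem 1, with $\theta=0$. For a unit vector $v$, let class $j$ be $N(\mu_jv/\sqrt2,\,I-vv^\top/2)$. If $q_d$ is the standard Gaussian density on $\mathbb R^d$, then (1) becomes
$$\eta_jf_j(x)=\frac\Delta{\sqrt\pi Z_0}\,q_d(x)\,e^{-(\mu_j-\langle v,x\rangle/\sqrt2)^2}.$$
As before, the unlabelled sample is within $O(e^{-K/40})$ in total variation of a sample from $q_d$.

Choose $e^{\Omega(d)}$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. For two of them, consider the set where $\langle v,x\rangle/\sqrt2\in[1,2]$ and $\langle v',x\rangle/\sqrt2\in[-2,-1]$. It has $q_d$-measure at least $1/C$. On this set, every $\mu_j$ is at distance at least 1 from one of the two values. Hence the excess errors of any classifier under $v$ and $v'$ sum to at least $2\epsilon_0$, where $\epsilon_0=\Delta/C$.

A classifier with excess error below $\epsilon_0$ thus identifies $v$. Each labelled example carries information at most $\sum_j\eta_j\operatorname{KL}(f_j\|q_d)=O(1)$ about $v$. By Fano's inequality, identification fails with probability at least $1/2-O(e^{-K/40})$ when $l\le d/C$. □

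For example, take $l=K^3$ and $d=K^4$. Excess error $O(1/K)$ is then attainable in polynomial time when the covariance is known. When it is unknown, exponentially many unlabelled examples are required.

## 9 Remarks on problem-solving and open challenges

### 9.1 How many unlabelled examples stand for infinity?

For $l\ge K$, the worst-case excess error has order $\sqrt{K/l}$ for every $u$ from $(Kdl)^C$ to infinity. For smaller $u$, discarding labels in Theorem 4 gives
$$P_e(l,u)-e_B\le\sqrt{2K/l}+2K\sqrt d\;u^{-1/(2C)}.$$
The exponent does not depend on $K$, unlike the exponent for estimating the components. Our value of $C$ is, however, extremely large, and Section 7 is not a practical algorithm. The best values of $C$ and $\gamma$ remain open.

### 9.2 How many labels are needed?

Excess error $\epsilon$ needs at most $\lceil2K/\epsilon^2\rceil$ labels, whatever the dimension, overlap and imbalance. For fixed $\epsilon$ and large $K$, this is below the order $K\log K$ needed to name all the components [1] [6].

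Our comparison with $u=\infty$ concerns the worst case. For one fixed mixture with known components the error eventually decays exponentially, and we do not claim this for Algorithm 1.

### 9.3 What should be done with a fitted mixture?

Theorem 4(i) supports regressing the labels on the posterior probabilities of a well-fitted mixture, even when its individual components are wrong. Theorem 1 shows that naming those components can fail.

The same proof covers classes made of several components, and labels corrupted by class-dependent noise, with $K$ the total number of components. The posterior of the label is then a stochastic matrix applied to $p$, and this does not increase $\operatorname{err}$. Finding other families of densities whose span is stable is a natural next problem.

## 10 Summary

We have studied the gap between finite and infinite unlabelled samples in multi-class SSL with unit-covariance Gaussian classes. There are three main conclusions: (i) the span of the components is stable at a polynomial rate, although the components are not; (ii) this span can be learned in polynomial time; and (iii) least squares on it attains, up to an absolute constant, the worst-case excess error available with infinitely many unlabelled examples.
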